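\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\epsilon}

\title{Optimal sampling designs for a rough random process with singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let a fractional Brownian motion with Hurst parameter $0<\beta<1/2$ be
observed, exactly or in white noise, on a periodic set of given density.
We prove that equidistant sampling is the only design minimizing the average
mean square error of the best linear (ordinary kriging) reconstruction, and
that the loss of any other design is bounded below in terms of its gaps.
We apply this to a process on $[0,1]$ which is locally like such a fractional
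Brownian motion and may have a singularity at $t=0$. Under an integrability
and a nondegeneracy condition, we find the exact asymptotics of the minimal
integrated quadratic mean error over \emph{all} designs with $n$ exact
observations and \emph{all} linear methods. The minimum is asymptotically
attained by quantile designs with $o(n)$ additional knots, and every
asymptotically optimal sequence of designs has essentially the same gaps.
\end{abstract}

\textbf{Keywords}: Approximation, fractional Brownian motion, sampling design,
kriging, asymptotic optimality

\section{Introduction}

Let a random process $X(t)$, $t\in[0,1]$, be reconstructed from its values at
$n$ knots, and let the accuracy be measured by the integrated quadratic mean
(q.m.) error. Since Sacks and Ylvisaker (1966), the knots have usually been
taken at the quantiles of a suitable density, so that the design is locally
equidistant. Abramowicz and Seleznjev (2011) show that, for a process which is
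locally like an (integrated) fractional Brownian motion, such designs remove
the effect of a singularity on the error of Hermite splines. Their optimality
statement concerns one fixed method, which for a nondifferentiable process is
piecewise linear interpolation. We consider the question behind it: how small
can the error be when both the design and the method are free, and are
quantile designs then still the best ones?

The answer is known for processes which are locally like Brownian motion,
$\beta=1/2$ (Su and Cambanis, 1993, M\"uller-Gronbach, 1996; see Ritter, 2000,
for a survey). Exact optimality of equidistant knots is known for some Markov
covariances (see, e.g., Dasgupta et al., 2020, Santin, 2022). In the Markov
case the squared error is a sum over the gaps of the design, and convexity
applies. The same holds for any $\beta$ if the method is fixed and local
(Seleznjev, 2000, Hashorva et al., 2012). For $\beta\ne1/2$, the best linear
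method uses all observations at every point. Its error on an equidistant grid
is classical (Stein, 1999, Blu and Unser, 2007). For arbitrary designs, the
Karhunen--Lo\`eve eigenvalues (Bronski, 2003) give a lower bound with the right
order $n^{-\beta}$ and a smaller constant. To our knowledge, the sharp constant
has not been found for any $\beta<1/2$.

We solve this problem for the whole rough range $0<\beta<1/2$ and the
integrated q.m.\ error. Smoother processes and other norms are not treated.
The main step is an exact inequality for periodic designs. The sign pattern of
the inverse covariance matrix first allows us to discard all high frequencies.
A decomposition into Markov processes then bounds what remains by a sum over
the gaps. Both steps are equalities for equidistant knots.

The tools have separate histories. The sign pattern is standard in potential
theory (see Dellacherie et al., 2014). One-sided band-limited interpolation
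comes from the Beurling--Selberg problem (see Carneiro et al., 2013), and its
use for optimal point configurations follows the linear programming method of
Cohn and Kumar (2007). Fractional Brownian motion is represented through
Ornstein--Uhlenbeck processes in, e.g., Carmona and Coutin (1998).

After the notation, Section 2 states the results. Section 3 gives examples,
and Section 4 contains the proofs.

\subsection{Basic notation}

Throughout, $0<\beta<1/2$ and $\alpha:=2\beta+1\in(1,2)$. We write
$\|Z\|:=(\mathrm{E}Z^2)^{1/2}$ for a random variable, $\ee(x):=e^{2\pi ix}$,
and $\hat g(u):=\int g(t)\ee(-ut)\,dt$. Let $B(t)$, $t\in\R$, be a fractional
Brownian motion, $\|B(t)-B(s)\|=|t-s|^\beta$. Its spectral density is
$$
 f_\beta(u):=\Gamma(\alpha)\sin(\pi\beta)\,|2\pi u|^{-\alpha}.
$$
Let $W$ be the Sobolev space of continuous $g\in L_2(\R)$ for which
\begin{equation}\label{gag}
 |g|_\beta^2:=\int\frac{|\hat g(u)|^2}{f_\beta(u)}\,du
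 =C_\beta\iint\frac{|g(x)-g(y)|^2}{|x-y|^{1+\alpha}}\,dx\,dy
\end{equation}
is finite. The squared oscillation of $g$ on an interval $I$ is at most
$C|I|^{2\beta}$ times the double integral over $I\times I$ (for both facts,
see Di Nezza et al., 2012). Hence, if $g\in W$ has a zero in every closed
interval of length $h$, then
\begin{equation}\label{zeros}
 \|g\|_{L_2}^2\le Ch^{\alpha}|g|_\beta^2 .
\end{equation}

A \emph{periodic design} is a strictly increasing sequence
$\Lambda=(t_j)_{j\in\Z}$ such that $t_{j+n}=t_j+n$ for some $n\ge1$. Its gaps
$h_j:=t_j-t_{j-1}$ have mean one; other densities reduce to this one by
self-similarity. We measure the irregularity of $\Lambda$ by
$$
 R(\Lambda):=\frac1n\sum_{j=1}^n\frac{(h_j-1)^2}{1+h_j}.
$$
Suppose that the values $B(t_j)$ are observed in additive white noise of
variance $\sigma^2\ge0$, independent of $B$. The \emph{kriging variance} and
its average are
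$$
 v_\Lambda(t):=\inf\Big\{\Big\|B(t)-\sum_j a_jB(t_j)\Big\|^2
 +\sigma^2\sum_j a_j^2\Big\},\qquad
 \mathcal E(\Lambda):=\frac1n\int_0^nv_\Lambda(t)\,dt,
$$
where the infimum is over finitely supported weights with $\sum_ja_j=1$. Put
\begin{equation}\label{const}
 K_{\beta,\sigma}^2:=\int_0^1\Bigg(\sum_{l\in\Z}f_\beta(k+l)
 -\frac{\sum_l f_\beta(k+l)^2}{\sigma^2+\sum_l f_\beta(k+l)}\Bigg)dk,
 \qquad K_\beta:=K_{\beta,0}.
\end{equation}

For a q.m.\ continuous process $X$ on $[0,1]$ and a design
$T_n=\{0=t_0<\dots<t_n=1\}$, the error of the best linear method and the
\emph{minimal error} are defined by
$$
 e(X,T_n)^2:=\int_0^1\min_{a}\Big\|X(t)-\sum_{j=0}^na_jX(t_j)\Big\|^2dt,
 \qquad e_n(X):=\inf_{T_n}e(X,T_n).
$$
A sequence $\{T_n\}$ is \emph{asymptotically optimal} if
$e(X,T_n)/e_n(X)\to1$. We use the following conditions.
\smallskip

\noindent(L) $X$ is \emph{locally stationary} (Berman, 1974): for a positive
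continuous function $c$ on $(0,1]$, we have
$\|X(t+s)-X(t)\|^2/|s|^{2\beta}\to c(t)$ as $s\to0$, uniformly on compact
subsets of $(0,1]$.
\smallskip

\noindent(V) $\|X(t+s)-X(t)\|^2\le V(t)s^{2\beta}$ for $0<t<t+s\le1$, where
$V$ is nonincreasing and $\int_0^1V(t)^{1/\alpha}dt<\infty$.
\smallskip

\noindent(N) For every closed interval $I\subset(0,1)$ and $\eps>0$ there is a
constant $C$ such that
$$
 \Big|\sum_ia_ig(s_i)\Big|^2\le\Big\|\sum_ia_iX(s_i)\Big\|^2
 \Big(\frac{1+\eps}{\min_Ic}\,|g|_\beta^2+C\|g\|_{L_2}^2\Big)
$$
for all finite families $a_i\in\R$, $s_i\in[0,1]$, and all $g\in W$ vanishing
outside $I$.
\smallskip

\noindent Conditions (L) and (V) are of the type used by Abramowicz and
Seleznjev (2011). The nondegeneracy condition (N) bounds the norm of $g$ in the
reproducing kernel space of $X$. It is verified for standard models in
Section 3.

\section{Results}

We begin with the exact inequality, which holds for every period and every
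noise level.

\begin{theorem}\label{th1}
Let $0<\beta<1/2$ and $\sigma\ge0$. Then $\mathcal E(\Z)=K_{\beta,\sigma}^2$,
and there is $\eta=\eta(\beta,\sigma)>0$ such that for every periodic design
$\Lambda$,
$$
 \mathcal E(\Lambda)\ge K_{\beta,\sigma}^2\,\big(1+\eta R(\Lambda)\big).
$$
In particular, the translates of $\Z$ are the only optimal periodic designs.
\end{theorem}

The next theorem gives the minimal error for a process with singularity. Write
$$
 J:=\int_0^1c(t)^{1/\alpha}dt,\qquad h^*(t):=c(t)^{1/\alpha}/J .
$$
The integral is finite under (L) and (V), since $c\le V$ on $(0,1)$.

\begin{theorem}\label{th2}
Let $0<\beta<1/2$, and let a q.m.\ continuous process $X$ on $[0,1]$ satisfy
\textnormal{(L)}, \textnormal{(V)}, and \textnormal{(N)}. Then
\begin{equation}\label{main}
 \lim_{n\to\infty}n^\beta e_n(X)=K_\beta
 \Big(\int_0^1c(t)^{1/(2\beta+1)}dt\Big)^{\beta+1/2}.
\end{equation}
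There is an asymptotically optimal sequence of designs consisting of the
$j/n'$-quantiles of $h^*$, where $n'=n-o(n)$, and $o(n)$ additional knots.
Conversely, every asymptotically optimal sequence satisfies
\begin{equation}\label{nec}
 \sum_{j=1}^n\Big|\int_{t_{j-1}}^{t_j}h^*(t)\,dt-\frac1n\Big|\to0
 \quad\mbox{as }n\to\infty .
\end{equation}
\end{theorem}

\noindent\textbf{Remark 1} (i) Property (\ref{nec}) is stronger than
convergence of the empirical distribution of the knots. For instance, it
excludes designs in which short and long gaps alternate.\\
(ii) For a zero mean Gaussian process the conditional expectation is linear, so
$e_n(X)$ is also the minimal error over nonlinear methods.\\
(iii) Condition (N) cannot be omitted. A stationary process with period $1/2$
may satisfy (L) and (V). Placing the knots in $[0,1/2]$ then gives a constant
which is at most $2^{-\beta}$ times that in (\ref{main}).

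\section{Examples}

\noindent\textbf{Example 1} For $X=B$ and $g$ as in (N), we have $g(0)=0$ and
$$
 \sum_ia_ig(s_i)=\int\hat g(u)\sum_ia_i(\ee(us_i)-1)\,du .
$$
So (N) follows from the Cauchy--Schwarz inequality, and
$e_n(B)\sim K_\beta n^{-\beta}$. Similarly, let $X$ be stationary with a
positive continuous spectral density $\phi$ such that
$\phi(u)\sim cf_\beta(u)$ as $|u|\to\infty$. Then (L) and (V) hold, and
$1/\phi\le(1+\eps)/(cf_\beta)+C$ gives (N). Thus equidistant sampling is
asymptotically optimal for the Mat\'ern processes with smoothness
$\beta<1/2$.
\smallskip

\noindent\textbf{Example 2} Let $X(t)=u(t)B(\varphi(t))$, where
$u,\varphi\in C^2((0,1])$, $u\neq0$, $\varphi>0$, and $\varphi'>0$. Then (L)
holds with $c=u^2(\varphi')^{2\beta}$. To check (N), apply Example 1 to
$(g/u)\circ\varphi^{-1}$ and change variables in (\ref{gag}). Pairs $x,y$ close
to the diagonal give the first term in (N), up to $C\|g\|_{L_2}^2$, and all
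other pairs contribute at most $C\|g\|_{L_2}^2$. In particular, for the singular
process $X(t)=B(\sqrt t)$ of Abramowicz and Seleznjev (2011), we have
$V(t)=c(t)=(4t)^{-\beta}$, and
$$
 \lim_{n\to\infty}n^\beta e_n(X)=2^{-\beta}
 \Big(\frac{1+2\beta}{1+\beta}\Big)^{\beta+1/2}K_\beta .
$$

\noindent\textbf{Example 3} For piecewise linear interpolation of $B$ on $\Z$,
the average squared error equals $1/((2\beta+1)(\beta+1))-1/6$. As
$\beta\to1/2$, both this constant and $K_\beta^2$ tend to $1/6$. As
$\beta\to0$, they tend to $5/6$ and $1/2$, respectively. The number of knots
needed for a given accuracy is proportional to the constant raised to the power
$1/(2\beta)$, so the gain of the optimal method is large for rough processes.

\section{Proofs}

In the proof of Theorem \ref{th1} we multiply the spectral density and
$\sigma^2$ by the same constant, and so work with
$$
 f(u):=|u|^{-\alpha},\qquad F(k):=\sigma^2+\sum_{l\in\Z}f(k+l).
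$$
We write $\kappa:=2\pi k$. Fix a periodic design $\Lambda$ with period $n$. For
$g\in W$ and real $y\in\ell^2(\Z)$, let
$$
 I(g,y):=\int\frac{|\hat g|^2}{f}+\sigma^{-2}\sum_j(g(t_j)-y_j)^2 .
$$
If $\sigma=0$, the last term means the constraint $g(t_j)=y_j$ for all $j$.
Define
$$
 \sum_{i,j}Q_{ij}y_iy_j:=\inf_gI(g,y),\qquad
 v^*_\Lambda(t):=\sup\{g(t)^2:\ I(g,0)\le1\}.
$$
The matrix $Q$, which plays the role of the inverse covariance matrix, is
symmetric, periodic, and bounded on $\ell^2$. Write
$\bar Q:=n^{-1}\sum_{j=1}^nQ_{jj}$. The Cauchy--Schwarz inequality gives
$v^*_\Lambda\le v_\Lambda$, and we prove the lower bound for the average
$\mathcal E^*(\Lambda)$ of $v_\Lambda^*$.

By (\ref{gag}), $I(|g|,|y|)\le I(g,y)$. Taking $y_i=1$, $y_j=-1$, and the other
coordinates zero, we get the sign pattern
\begin{equation}\label{sign}
 Q_{ij}\le0,\qquad i\ne j .
\end{equation}
For $k\notin n^{-1}\Z$, introduce the vector $x_k:=(\ee(kt_j))_{j=1}^n$ and set
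$$
 G_k:=\frac1n\sum_{u\in k+n^{-1}\Z}f(u)x_ux_u^*+\sigma^2\mathrm{Id},\qquad
 \tau(k):=\frac1n\,x_k^*G_k^{-1}x_k .
$$
The matrix $G_k$ is invertible, since $n$ consecutive vectors $x_u$ are linearly
independent. For $\Lambda=\Z$, we have $\tau=\tau_0:=1/F$.

\begin{lemma}\label{l1}
The function $\tau$ is even and bounded, and for almost all $k$,
\begin{equation}\label{tau}
 \tau(k)=\lim_{N\to\infty}\frac1N\sum_{i,j=1}^NQ_{ij}\,\ee(k(t_i-t_j)),
\end{equation}
where $N$ runs over the multiples of $n$. Moreover,
\begin{equation}\label{ident}
 \int f\tau=1-\sigma^2\bar Q,\qquad \mathcal E^*(\Lambda)=\int(f-f^2\tau),
\end{equation}
with a nonnegative integrand in the last integral. Finally,
$v_\Z=v_\Z^*$ and $\mathcal E(\Z)=K^2_{\beta,\sigma}$.
\end{lemma}

\noindent\emph{Proof.} For $0<\xi<1/n$, put
$\tilde y_j(\xi):=\sum_ly_{j+ln}\ee(-\xi ln)$, $j=1,\dots,n$. For the sequence
$(g(t_j))$ this transform equals $n^{-1}\sum_u\hat g(u)x_u$, where
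$u\in\xi+n^{-1}\Z$. So both extremal problems split into least squares problems
indexed by $\xi$. Solving these, we obtain
$$
 \sum_{i,j}Q_{ij}y_iy_j=n\int_0^{1/n}\tilde y^*G_\xi^{-1}\tilde y\,d\xi,\qquad
 v^*_\Lambda(t)=\int_0^{1/n}\Big(\sum_uf(u)-\frac1n\,b_t^*G_\xi^{-1}b_t\Big)d\xi,
$$
with $b_t:=\sum_uf(u)\ee(-ut)x_u$. (To stay in $W$, restrict $\xi$ to a compact
subinterval and pass to the limit.) The first formula and Fej\'er's theorem
give (\ref{tau}), with the expressions under the limit bounded by $\|Q\|$. It
also gives $\bar Q=\int_0^{1/n}\mathrm{tr}\,G_\xi^{-1}d\xi$, whence
$$
 \int f\tau=\int_0^{1/n}\mathrm{tr}\big(G_\xi^{-1}(G_\xi-\sigma^2\mathrm{Id})\big)d\xi
 =1-\sigma^2\bar Q .
$$
Averaging the second formula over $t\in[0,n]$ gives the other identity. We have
$f\tau\le1$ because $G_k\ge n^{-1}f(k)x_kx_k^*$.

For $\Lambda=\Z$, the error of the weights $a_j$ equals
$v^*_\Z(t)+\int_0^1F|A-A_t|^2dk$, where $A(k)=\sum_j a_j\ee(kj)$ and
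$A_t(k)=\sum_lf(k+l)\ee((k+l)t)/F(k)$. The choice $A=1$ shows that
$A_t-1\in L_2(F\,dk)$. Trigonometric polynomials vanishing at $0$ are dense in
this space, since $|1-\ee(k)|^2F(k)$ is integrable. So $v_\Z=v_\Z^*$, and
(\ref{ident}) gives (\ref{const}). \hfill$\Box$
\medskip

By Lemma \ref{l1},
$\mathcal E^*(\Lambda)-\mathcal E(\Z)=\int f^2(\tau_0-\tau)$. We now replace
$f^2$ by a weight supported on $[-1,1]$. For $p>1$ and $0<k\le1$, let
\begin{equation}\label{Ap}
 A_p(k):=\sum_{l\ge1}l\big[(l-1+k)^{-p}-(l+1-k)^{-p}\big]
 =\int_0^\infty\frac{\sinh(a(1-k))}{2\sinh^2(a/2)}\,\frac{a^{p-1}}{\Gamma(p)}\,da .
\end{equation}
Then $-A_p'(1)=2p\zeta(p)$, where $\zeta$ is the Riemann zeta function, and
$A_p(k)\ge2p\zeta(p)(1-k)$. Define
$$
 \theta:=\frac{4\alpha\zeta(2\alpha)}{2\alpha\zeta(\alpha)+\sigma^2},\qquad
 w(k):=A_{2\alpha}(k)-\theta\big(A_\alpha(k)+\sigma^2(1-k)\big),\quad0<k\le1,
$$
and extend $w$ to an even function vanishing outside $[-1,1]$. The number
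$\theta$ is chosen so that $w'(1)=0$.

\begin{lemma}\label{l2}
The function $w(1-x)/x^3$ is positive and nondecreasing on $(0,1)$, and
$$
 \mathcal E^*(\Lambda)-\mathcal E(\Z)\ge2\int_0^1w(k)\big(\tau_0(k)-\tau(k)\big)\,dk .
$$
\end{lemma}

\noindent\emph{Proof.} Consider the finite signed measure on $[0,\infty)$
$$
 \nu(da):=\Big(\frac{a^{2\alpha-1}}{\Gamma(2\alpha)}
 -\theta\frac{a^{\alpha-1}}{\Gamma(\alpha)}\Big)\frac{a\,da}{2\sinh^2(a/2)}
 -\theta\sigma^2\delta_0(da).
$$
It is negative to the left of some point and positive to the right of it, and
its total mass is $-w'(1)=0$. Hence its integral is positive for a strictly
increasing function, and negative for a strictly decreasing one. By (\ref{Ap}),
$$
 w(1-x)=\int\frac{\sinh ax}{a}\,\nu(da)
 =\sum_{j\ge1}\frac{x^{2j+1}}{(2j+1)!}\int a^{2j}\nu(da),
$$
with positive coefficients. This proves the first assertion.

For $a>0$, direct calculation shows that
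$$
 \frac{\sinh(a(1-|k|)_+)}{2\sinh^2(a/2)}-e^{-a|k|}
 =\frac{2e^{-a|k|}-e^{-a|k+1|}-e^{-a|k-1|}}{4\sinh^2(a/2)} .
$$
The Fourier transform of the right side is
$2a\sin^2(\pi x)/((a^2+4\pi^2x^2)\sinh^2(a/2))$, and its $L_1$ norm is at most
$2/(a\sinh^2(a/2))$, and also $O(1/a)$ as $a\to0$. Since
$|k|^{-p}=\int_0^\infty e^{-a|k|}a^{p-1}da/\Gamma(p)$, the function
$r:=w-f^2+\theta f$ is therefore integrable, and
$$
 \hat r(0)=-\theta\sigma^2,\qquad
 \hat r(x)=4\sin^2(\pi x)\int\frac{\nu(da)}{a^2+4\pi^2x^2}\le0,\quad x\ne0 .
$$
By (\ref{tau}), dominated convergence, and (\ref{sign}),
$$
 \int r\tau=\lim_{N\to\infty}\frac1N\sum_{i,j=1}^NQ_{ij}\,\hat r(t_i-t_j)
 \ge-\theta\sigma^2\bar Q .
$$
Together with (\ref{ident}), this gives $\int(f^2-w)\tau\le\theta$. For
$\Lambda=\Z$ equality holds, because $\hat r$ vanishes at the nonzero integers.
Subtracting the two relations completes the proof. \hfill$\Box$
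\medskip

Set $\omega:=w/F^2$ on $(0,1)$. This function is bounded, since
$w(k)=O(k^{-2\alpha})$. For $0<k\le1/2$, let
$$
 \rho(k):=\frac{\omega(1-k)}{\omega(k)}=\frac{w(1-k)}{w(k)},\qquad
 z:=\frac{k}{1-k}.
$$
The next lemma contains all we need to know about $\omega$.

\begin{lemma}\label{l3}
On $(0,1/2]$, we have $\rho\le z^3$ and $\rho\le(2k)^5$, and the function
$(1+3k^2)^2\omega(k)$ is nonincreasing.
\end{lemma}

\noindent\emph{Proof.} The first bound follows from Lemma \ref{l2}.
Differentiating the series in (\ref{Ap}), we find $pA_p+kA_p'=pD_p$, where
$$
 D_p(k):=\sum_{l\ge1}l(l+1)\big[(l+k)^{-p-1}-(l+1-k)^{-p-1}\big].
$$
On $[0,1/2]$ this function is nonnegative and convex, with $D_p(0)=2\zeta(p)$
and $D_p(1/2)=0$. Hence $D_p(k)\le2\zeta(p)(1-2k)$, and
\begin{align*}
 2\alpha w+kw'&=2\alpha D_{2\alpha}
 -\theta\big[\alpha D_\alpha+\alpha A_\alpha+\sigma^2(2\alpha(1-k)-k)\big]\\
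 &\le4\alpha\zeta(2\alpha)(1-2k)-\theta\alpha(2\alpha\zeta(\alpha)+\sigma^2)(1-k)\\
 &=4\alpha\zeta(2\alpha)\big[1-2k-\alpha(1-k)\big]\le0 .
\end{align*}
So $w/f^2$ is nonincreasing on $(0,1/2]$, and $w(k)\ge(2k)^{-2}w(1/2)$. Lemma
\ref{l2} gives $w(1-k)\le(2k)^3w(1/2)$. Therefore $\rho\le(2k)^5$.

Since $\omega=(w/f^2)s^2$ with $s:=f/F$, it remains to show that $(1+3k^2)s$ is
nonincreasing. Write $1/s=1+Y$, where $Y=k^\alpha(F-f)$. The function $F-f$ is
even and convex on $(-1,1)$. So it increases on $(0,1/2]$ and is at least
$2\zeta(\alpha)\ge(\alpha+1)/(\alpha-1)$. Thus $-ks'/s\ge\alpha Y/(1+Y)$. Using
$k^{-\alpha}\le2^{\alpha-2}k^{-2}\le\alpha/(2k^2)$, we get
$$
 \Big(-\frac{ks'}{s}\Big)^{-1}\le\frac1\alpha+\frac{\alpha-1}{2(\alpha+1)k^2}
 \le\frac12+\frac1{6k^2}.
$$
The last inequality is equivalent to
$(2-\alpha)/(2\alpha)\le(2-\alpha)/(3(\alpha+1)k^2)$, which holds for
$k\le1/2$. Hence $-ks'/s\ge6k^2/(1+3k^2)$, as required. \hfill$\Box$
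\medskip

For $\lambda>0$, introduce
$$
 b:=\lambda\coth\lambda\ge1,\qquad d:=\lambda/\sinh\lambda\le1,\qquad
 \Delta(k):=b-d\cos\kappa,
$$
so that $b^2-d^2=\lambda^2$. The following function measures the contribution
of one gap to one Markov component:
$$
 \Phi_\lambda(h):=\int_0^1\frac{\omega(k)}{\Delta(k)^2}\,
 \frac{\lambda(\cosh\lambda h-\cos\kappa h)}{\sinh\lambda h}\,dk,\qquad h>0.
$$

\begin{lemma}\label{l4}
For all $\lambda>0$ and $h\neq1$,
$$
 \Psi_\lambda(h):=\Phi_\lambda(1)+\Phi_\lambda'(1)(h-1)-\Phi_\lambda(h)>0 .
$$
Moreover, $\Psi_\lambda(h)\ge\eta_0(h-1)^2/(1+h)$ for $\lambda\in[1,2]$, with
some $\eta_0>0$.
\end{lemma}

\noindent\emph{Proof.} We omit the index $\lambda$. Let
\begin{align*}
 N(h)&:=\int_0^1\omega\Delta^{-2}\cos(\kappa h)\,dk,\\
 L(h)&:=N(0)\cosh\lambda h-\big(\Phi(1)+\Phi'(1)(h-1)\big)\lambda^{-1}\sinh\lambda h .
\end{align*}
Then $\Psi=\lambda(N-L)/\sinh\lambda h$, and
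\begin{equation}\label{ode}
 L(1)=N(1),\qquad L'(1)=N'(1),\qquad
 L''(h)=\lambda^2L(h)-2\Phi'(1)\cosh\lambda h .
\end{equation}
In integrals over $(0,1)$ we pair the frequency $k\le1/2$ with $1-k$. We write
$\kappa':=2\pi-\kappa=\kappa/z$, $C:=\cos\kappa$, and $S:=\sin\kappa\ge0$. The
second frequency has the same $\Delta$, the same cosine, the sine $-S$, and the
weight $\rho\omega$. We use twice the classical inequality
\begin{equation}\label{cusa}
 3\sin x\le x(2+\cos x),\qquad x\ge0 .
\end{equation}

\emph{Step 1.} Put $N_2:=\int_0^1\omega\Delta^{-2}\kappa^2(\cos\kappa)_+\,dk$.
We show that
\begin{equation}\label{key}
 -L''(1)-N_2>0,\qquad N(1)>0 .
\end{equation}
Differentiation of $\Phi$ and (\ref{ode}) give
$-L''(1)-N_2=\int_0^1\omega Z(\kappa)\,dk$, where
$$
 \Delta^2Z(\kappa):=(b^2+d^2)\cos\kappa-2bd+2b\kappa\sin\kappa-\kappa^2(\cos\kappa)_+ .
$$
Note that $(b^2+d^2)C-2bd=C\Delta^2-dS^2(2b-dC)$. We estimate
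$$
 U:=Z(\kappa)+\rho Z(\kappa')-(1+\rho)C .
$$

Let $\pi/2\le\kappa\le\pi$, so that $C\le0$. Using $d\le1\le b$ and
$\rho\le z^3$, we have
$$
 \Delta^2U=S\big[2b(\kappa-\rho\kappa')-(1+\rho)dS(2b-dC)\big]
 \ge bS\big[2\kappa(1-z^2)-(1+z^3)S(2-C)\big].
$$
With $x:=\pi-\kappa$ and $y:=x^2/\pi^2\le1/4$, we have
$2\kappa(1-z^2)/(1+z^3)=4x(1-y)/(1+3y)$, while $S=\sin x\le x(1-y)$ and
$2-C=2+\cos x\le3-4y$. Since $(3-4y)(1+3y)<4$, it follows that $U\ge0$.

Let $0<\kappa\le\pi/2$. Put $p:=(\kappa-dS)/\Delta$ and
$p':=(\kappa'+dS)/\Delta$. Expanding the squares shows that
$$
 U=(2pS-p^2C)-\rho\,(2p'S+p'^2C).
$$
Set $\gamma:=(1-C)/\Delta\in(0,1]$. From $S\ge\kappa C$ we get $p\le\kappa$,
and from (\ref{cusa}) we get $p\ge(\kappa-S)/\Delta\ge\gamma\kappa/3$. The
function $2pS-p^2C$ increases in $p$ for $p\le\kappa$, and therefore
$$
 2pS-p^2C\ge\tfrac13\gamma\kappa\big(2S-\tfrac13\kappa C\big)\ge\tfrac59\gamma\kappa S .
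$$
Next, $p'\le2\pi\gamma/(1-C)$ and $\rho\le(\kappa/\pi)^5$. We also have
$S/(1-C)\le2/\kappa$,
$$
 (1-C)^2\ge\tfrac14\kappa^4(1-\kappa^2/6),\qquad C\le(1-\kappa^2/6)(1-\kappa^2/3).
$$
Consequently,
$$
 \rho\,(2p'S+p'^2C)\le\gamma\Big(\frac{8\kappa^4}{\pi^4}
 +\frac{16\kappa}{\pi^3}\Big(1-\frac{\kappa^2}3\Big)\Big)
 \le\frac{16}{\pi^3}\gamma\kappa\le\tfrac59\gamma\kappa .
$$
Thus $U\ge-\frac59\kappa(1-S)$.

Define $\chi:=C-\frac59\kappa(1-S)\ge0$ for $\kappa\le\pi/2$, and
$\chi:=(1+\rho)C\le0$ for $\kappa>\pi/2$. We have shown that
$Z(\kappa)+\rho Z(\kappa')\ge\chi$. Let $\omega_0:=(1+3k^2)^{-2}$. By Lemma
\ref{l3} and the signs of $\chi$,
$$
 \int_0^{1/2}\omega\chi\,dk\ge\frac{\omega(1/4)}{\omega_0(1/4)}
 \int_0^{1/2}\omega_0\chi\,dk .
$$
Since $1-6k^2\le\omega_0\le1$,
$$
 \int_0^{\pi/2}\omega_0\chi\,d\kappa\ge1-\frac{3}{2\pi^2}\Big(\frac{\pi^2}4-2\Big)
 -\frac59\Big(\frac{\pi^2}8-1\Big)>0.79 .
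$$
For $y:=4k^2\in[1/4,1]$, we have
$1+\rho\le1+y^2\le0.76(1+3y/4)^2=0.76/\omega_0$. (By convexity it suffices to
check the middle inequality at the two endpoints.) Hence
$\int_{\pi/2}^\pi\omega_0\chi\,d\kappa\ge-0.76$. So
$\int_0^{1/2}\omega\chi\,dk>0$, which proves the first part of (\ref{key}). The
second part follows from $\Delta^{-2}C\ge b^{-2}C$ and $(1+\rho)C\ge\chi$.

By (\ref{ode}) and (\ref{key}), $L''(1)<0$ and $\Phi'(1)>0$.
\smallskip

\emph{Step 2: long gaps.} Let $h=1+u$, $u>0$. Then
$$
 N(h)-N(1)-N'(1)u=\int_0^1\frac{\omega}{\Delta^2}
 \big[\sin\kappa\,(\kappa u-\sin\kappa u)-\cos\kappa\,(1-\cos\kappa u)\big]dk .
$$
By (\ref{cusa}), $(x-\sin x)/x^3$ is nonincreasing for $x>0$. As $\rho\le z^3$,
this gives $\rho(\kappa'u-\sin\kappa'u)\le\kappa u-\sin\kappa u$. So after
pairing, the first term in the brackets has a nonnegative integral, and
$$
 N(h)\ge N(1)+N'(1)u-N_2u^2/2 .
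$$
Pairing also gives
$L'(1)=N'(1)=-\int_0^{1/2}\omega\Delta^{-2}(\kappa-\rho\kappa')S\,dk\le0$. By
(\ref{ode}), $L'''=\lambda^2L'-2\lambda\Phi'(1)\sinh\lambda h$ is negative
wherever $L'\le0$. Since $L''(1)<0$, both $L'$ and $L''$ decrease on
$[1,\infty)$. Therefore
\begin{equation}\label{long}
 N(h)-L(h)\ge(-L''(1)-N_2)\,u^2/2>0 .
\end{equation}

\emph{Step 3: short gaps.} Let
$$
 P(x):=\lambda^2N(x)-N''(x)=\int_0^1\omega\Delta^{-2}(\lambda^2+\kappa^2)\cos(\kappa x)\,dk .
$$
We claim that $P$ is nonincreasing on $[0,1]$. After pairing, it suffices to
show that $\sin\kappa x+q\sin\kappa'x\ge0$ for $0\le x\le1$, where
$$
 q:=\rho\,\frac{(\lambda^2+\kappa'^2)\kappa'}{(\lambda^2+\kappa^2)\kappa}\le\rho z^{-3}.
$$
If $k\ge1/4$, then $q\le1$, $\sin\kappa x\ge0$, and
$\sin\kappa x+\sin\kappa'x=2\sin(\pi x)\cos((\pi-\kappa)x)\ge0$. If $k<1/4$,
then $q\le32k(1-k)^4z\le2.63z$. In this case
$\sin\kappa x\ge2\kappa x/\pi$ and $\sin\kappa'x\ge-0.22\kappa'x$, and the claim
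follows from $2.63\cdot0.22<2/\pi$.

Differentiation shows that
$$
 \Phi'(h)=\frac{\lambda}{\sinh^2\lambda h}\int_0^hP(x)\sinh\lambda x\,dx
 =\frac{\bar P(h)}{1+\cosh\lambda h},
$$
where $\bar P(h)$ is the mean of $P$ on $[0,h]$ with the weight
$\sinh\lambda x$. For $h<1$ we have $\bar P(h)\ge\bar P(1)>0$. Hence
$\Phi'(h)>\Phi'(1)$ and $\Psi(h)>0$.

Finally, $\Psi_\lambda(h)(1+h)/(h-1)^2$ extends to a continuous function of
$(\lambda,h)\in[1,2]\times[0,\infty]$. It is positive at $h=0$ by Step 3, at
$h=1$ by (\ref{long}), and at $h=\infty$ since $\Phi'(1)>0$ and $\Phi$ is
bounded. So it has a positive minimum. \hfill$\Box$
\medskip

\noindent\emph{Proof of Theorem \ref{th1}.} As $1<\alpha<2$, we have
$$
 f(u)=\int_0^\infty\frac{\mu(d\lambda)}{\lambda^2+4\pi^2u^2},\qquad
 \mu(d\lambda)=\mathrm{const}\cdot\lambda^{1-\alpha}d\lambda .
$$
Let $G_{k,\lambda}$ and $\tau_\lambda$ be defined like $G_k$ and $\tau$, for the
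Ornstein--Uhlenbeck spectral density $(\lambda^2+4\pi^2u^2)^{-1}$ and without
noise. For this density the corresponding form $Q$ is the minimum of
$\int(g'^2+\lambda^2g^2)$ with given values at the knots, which is computed on
each gap separately. Formula (\ref{tau}) gives
$$
 \tau_\lambda(k)=\frac1n\sum_{j=1}^nT_\lambda(k,h_j),\qquad
 T_\lambda(k,h):=\frac{2\lambda(\cosh\lambda h-\cos\kappa h)}{\sinh\lambda h}.
$$
The periodization of this density is $q_\lambda(k):=1/(2\Delta(k))$, and
$T_\lambda(k,1)=1/q_\lambda(k)$. Thus
$$
 G_k=\int G_{k,\lambda}\,\mu(d\lambda)+\sigma^2\mathrm{Id},\qquad
 F=\int q_\lambda\,\mu(d\lambda)+\sigma^2 .
$$
In the formula $n\tau(k)=\max_y(2\,\mathrm{Re}\,y^*x_k-y^*G_ky)$, split $x_k$
into the parts $(q_\lambda/F)x_k$ and $(\sigma^2/F)x_k$, and maximize each part
separately. This yields
$$
 \tau\le F^{-2}\Big(\int q_\lambda^2\tau_\lambda\,\mu(d\lambda)+\sigma^2\Big).
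$$
With $\tau_\lambda$ replaced by $T_\lambda(k,1)$, the right side equals
$\tau_0$. Since $\sum_{j=1}^n(h_j-1)=0$, we obtain
$$
 \tau_0-\tau\ge\frac1{nF^2}\sum_{j=1}^n\int q_\lambda^2
 \big[T_\lambda(k,1)+\partial_hT_\lambda(k,1)(h_j-1)-T_\lambda(k,h_j)\big]\mu(d\lambda).
$$
Multiply by $2w\ge0$ and integrate over $k\in(0,1)$. The double integral
converges absolutely. Indeed, the bracket decays exponentially as
$\lambda\to\infty$. Near $k=\lambda=0$ it is $O((\lambda^2+\kappa^2)^2)$, which
compensates $q_\lambda^2$. Near $k=1$, we have
$\int_0^1q_\lambda^2\,\mu(d\lambda)=O((1-k)^{-2-\alpha})$, while
$\omega=O((1-k)^{3+2\alpha})$. Lemmas \ref{l2} and \ref{l4} now give
\begin{equation}\label{star}
 \mathcal E^*(\Lambda)-\mathcal E(\Z)\ge\frac1n\sum_{j=1}^n
 \int_0^\infty\Psi_\lambda(h_j)\,\mu(d\lambda)\ge\eta_0\,\mu([1,2])\,R(\Lambda).
\end{equation}
As $\mathcal E\ge\mathcal E^*$, the theorem follows. \hfill$\Box$
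\medskip

\noindent\emph{Proof of Theorem \ref{th2}.} We return to the density $f_\beta$
and take $\sigma=0$. For a design $T_n$, let $e_n^2(t)$ denote the integrand in
the definition of $e(X,T_n)^2$.
\smallskip

\emph{Upper bound.} Let $t_j$ be the $j/n$-quantiles of $h^*$, and fix
$0<a<1/2$. Uniformly for $t_j\in[a,1-a]$ and bounded $l$, we have
$nh^*(t_j)(t_{j+l}-t_j)\to l$. If $\sum_la_l=1$, then
$$
 \Big\|X(t)-\sum_la_lX(t_{j+l})\Big\|^2=\sum_la_l\|X(t)-X(t_{j+l})\|^2
 -\frac12\sum_{l,l'}a_la_{l'}\|X(t_{j+l})-X(t_{j+l'})\|^2 .
$$
Fix $x\in[0,1]$, take $t=t_j+x(t_{j+1}-t_j)$, and choose the weights nearly
optimal for $v_\Z(x)$. By (L),
$$
 e_n^2(t)\le c(t_j)(nh^*(t_j))^{-2\beta}\big(v_\Z(x)+o(1)\big).
$$
The nearest knot gives a uniform bound $O(n^{-2\beta})$, so we may integrate
over $x$ and sum over $j$:
$$
 \limsup_{n\to\infty}n^{2\beta}\int_a^{1-a}e_n^2(t)\,dt
 \le K_\beta^2\int_0^1c\,(h^*)^{-2\beta}dt=K_\beta^2J^\alpha .
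$$
Fix $\eps>0$. For $1\le i\le\log_2n$, add knots dividing $[2^{-i},2^{1-i}]$ into
$\lceil\eps n2^{-i}V(2^{-i})^{1/\alpha}\rceil$ equal parts. By (V), the number
of added knots is at most $C\eps n+O(\log n)$. The nearest knot now gives
$e_n^2(t)\le(\eps n)^{-2\beta}V(t/2)^{1/\alpha}$ for $t\ge2/n$, and this bound
is integrable in $t$. The interval $[0,2/n]$ contributes
$O(1/n)=o(n^{-2\beta})$. Letting $a\to0$, we see that the augmented designs
satisfy $\limsup n^{2\beta}\int_0^1e_n^2(t)\,dt\le K_\beta^2J^\alpha$. Finally,
let $\eps=\eps_n\to0$ slowly and replace $n$ by a suitable $n'=n-o(n)$. This
gives designs of the stated form and the upper bound in (\ref{main}).
\smallskip

\emph{Lower bound.} Let $T_n$ be arbitrary, and let $\eps>0$ be small. Choose
finitely many disjoint closed intervals $I_i\subset(0,1)$ such that, with
$c_i:=\min_{I_i}c$ and $\pi_i:=c_i^{1/\alpha}|I_i|/J$,
$$
 \max_{I_i}c\le(1+\eps)c_i,\qquad1-\eps\le\sum_i\pi_i\le1 .
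$$
Add to $T_n$ the endpoints of these intervals and a grid with step
$1/(\eps n)$. This can only reduce the error. If the new design has $n_i$ gaps
in $I_i$, then $\sum_in_i\le(1+2\eps)n$ for large $n$.

Extend the knots in $I_i$ periodically to a set $\Lambda_i\subset\R$, and let
$$
 v_i(t):=\sup\{g(t)^2:\ g\in W,\ |g|_\beta\le1,\ g=0\mbox{ on }\Lambda_i\}.
$$
Let $R_i$ be the irregularity of $\Lambda_i$ after rescaling to mean gap one.
By (\ref{star}) and self-similarity,
\begin{equation}\label{loc}
 \int_{I_i}v_i\,dt\ge K_\beta^2|I_i|^{\alpha}n_i^{-2\beta}(1+\eta R_i),
 \qquad v_i(t)\le(\eps n)^{-2\beta}.
\end{equation}
Let $\psi$ be a fixed Lipschitz function vanishing outside $I_i$, with
$0\le\psi\le1$, and $\psi=1$ on a subinterval $I_i'$. For $g$ as in the
definition of $v_i$, (\ref{zeros}) gives $\|g\|_{L_2}\to0$ uniformly as
$n\to\infty$. By (\ref{gag}), $|\psi g|_\beta\le|g|_\beta+C\|g\|_{L_2}$. The
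function $\psi g$ vanishes at all knots of the design. Applying (N) to $\psi g$
and to the combination $X(t)-\sum_ja_jX(t_j)$, we get for large $n$
$$
 e_n^2(t)\ge(1+2\eps)^{-1}c_iv_i(t),\qquad t\in I_i'.
$$
By the second bound in (\ref{loc}), the intervals $I_i'$ can be chosen,
independently of $n$, so that
$\sum_ic_i\int_{I_i\setminus I_i'}v_i\,dt\le\eps K_\beta^2J^\alpha n^{-2\beta}$.
Put $x_i:=n_i/(n\pi_i)$. Then $\sum_i\pi_ix_i\le1+2\eps$, and for large $n$,
$$
 \frac{n^{2\beta}e(X,T_n)^2}{K_\beta^2J^\alpha}
 \ge\frac1{1+2\eps}\sum_i\pi_ix_i^{-2\beta}(1+\eta R_i)-\eps .
$$
Write $x^{-2\beta}=1-2\beta(x-1)+H(x)$. The function $H$ is convex, and positive
except at $x=1$. We obtain, with an absolute constant $C$,
\begin{equation}\label{low}
 \frac{n^{2\beta}e(X,T_n)^2}{K_\beta^2J^\alpha}
 \ge1-C\eps+\frac12\sum_i\pi_i\big(H(x_i)+\eta x_i^{-2\beta}R_i\big).
\end{equation}
Since $\eps$ is arbitrary, (\ref{main}) follows.
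\smallskip

\emph{Structure of optimal designs.} Let $\{T_n\}$ be asymptotically optimal.
Then the sum in (\ref{low}) is $O(\eps)$ for large $n$. Fix a small $\delta>0$,
and call $i$ \emph{good} if $|x_i-1|\le\delta$ and $R_i\le\delta^3$. The other
indices have total $\pi$-mass at most $C_\delta\eps$. In a good interval, all
but at most $3\delta n_i$ gaps have length within a factor $1\pm\delta$ of
$|I_i|/n_i$. Each of these has $h^*$-mass $(1+O(\delta+\eps))/n$. Only
$O(\eps n)$ gaps have an added knot as an endpoint. Thus at least
$(1-O(\delta)-C'_\delta\eps)n$ gaps of $T_n$ have $h^*$-mass
$(1+O(\delta+\eps))/n$. The total mass is one, so the sum in (\ref{nec}) is at
most $O(\delta)+C''_\delta\eps$ for large $n$. Letting $\eps\to0$ and then
$\delta\to0$ proves (\ref{nec}). \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=0.2in \itemindent=-0.2in \itemsep=0pt}
\item Abramowicz, K.\ and Seleznjev, O.\ (2011). Spline approximation of a
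random process with singularity. \emph{J.\ Statist.\ Plann.\ Inference} 141,
1333--1342.
\item Berman, S.M.\ (1974). Sojourns and extremes of Gaussian processes.
\emph{Ann.\ Probab.} 2, 999--1026.
\item Blu, T.\ and Unser, M.\ (2007). Self-similarity: Part II. Optimal
estimation of fractal processes. \emph{IEEE Trans.\ Signal Process.} 55,
1364--1378.
\item Bronski, J.C.\ (2003). Small ball constants and tight eigenvalue
asymptotics for fractional Brownian motions. \emph{J.\ Theoret.\ Probab.} 16,
87--100.
\item Carmona, P.\ and Coutin, L.\ (1998). Fractional Brownian motion and the
Markov property. \emph{Electron.\ Comm.\ Probab.} 3, 95--107.
\item Carneiro, E., Littmann, F., and Vaaler, J.D.\ (2013). Gaussian
subordination for the Beurling--Selberg extremal problem. \emph{Trans.\ Amer.\
Math.\ Soc.} 365, 3493--3534.
\item Cohn, H.\ and Kumar, A.\ (2007). Universally optimal distribution of
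points on spheres. \emph{J.\ Amer.\ Math.\ Soc.} 20, 99--148.
\item Dasgupta, S., Mukhopadhyay, S., and Keith, J.\ (2020). Optimal designs
for some bivariate cokriging models. arXiv:2004.13967.
\item Dellacherie, C., Mart\'inez, S., and San Mart\'in, J.\ (2014).
\emph{Inverse M-matrices and ultrametric matrices}. Springer.
\item Di Nezza, E., Palatucci, G., and Valdinoci, E.\ (2012). Hitchhiker's
guide to the fractional Sobolev spaces. \emph{Bull.\ Sci.\ Math.} 136,
521--573.
\item Hashorva, E., Lifshits, M., and Seleznjev, O.\ (2012). Approximation of a
random process with variable smoothness. arXiv:1206.1251.
\item M\"uller-Gronbach, T.\ (1996). Optimal designs for approximating the path
of a stochastic process. \emph{J.\ Statist.\ Plann.\ Inference} 49, 371--385.
\item Ritter, K.\ (2000). \emph{Average-case analysis of numerical problems}.
Springer.
\item Sacks, J.\ and Ylvisaker, D.\ (1966). Designs for regression problems
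with correlated errors. \emph{Ann.\ Math.\ Statist.} 37, 66--89.
\item Santin, G.\ (2022). Equally spaced points are optimal for Brownian Bridge
kernel interpolation. arXiv:2210.15959.
\item Seleznjev, O.\ (2000). Spline approximation of random processes and
design problems. \emph{J.\ Statist.\ Plann.\ Inference} 84, 249--262.
\item Stein, M.L.\ (1999). \emph{Interpolation of spatial data}. Springer.
\item Su, Y.\ and Cambanis, S.\ (1993). Sampling designs for estimation of a
random process. \emph{Stoch.\ Proc.\ Appl.} 46, 47--89.
\end{list}
\end{document}
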